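# A Rank Law for the Cost of Finite-State Incentive Mechanisms in Microtask Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowdsourcing requester can save on validation by remembering how workers have performed, as mechanisms with a training state do. We determine, up to constant factors, what memory can save. We consider a fixed team with finitely many actions and discount factor $\delta$. Validation is costly and noisy, and a committed requester can reward or punish each worker. The mechanism cost is the validation expense plus the share of time spent away from full-quality production at the posted reward. Under detectability and a generic regularity condition, the best mechanism with $m$ publicly announced states and pure prescriptions costs $\Theta(m^{-1/\rho}+(1-\delta)^{1/3})$. Here $\rho$ is the least rank of a matrix of scores that deters every worker from shirking. If the state may be concealed, the optimum is $\Theta(m^{-1}+(1-\delta)^{1/2})$, whatever the rank. The same method shows that, in the worst case, $\Theta(\varepsilon^{-\lceil n/2\rceil})$ states are needed and suffice for accuracy $\varepsilon$ in the $n$-player folk theorem under pairwise full rank, with pure actions and public randomization.

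## I. Introduction

Microtask crowdsourcing is attractive because each task is cheap. Checking a solution is often as expensive as producing it, however, and checks make mistakes. A requester who wants careful work must therefore draw strong incentives from a few noisy observations.

Gao, Chen and Liu [1] showed that memory helps. They proved cost lower bounds for two common memoryless mechanisms, and escaped these bounds with a second state in which workers who fail a check perform unpaid training tasks. Their cost tends to zero as the reward vanishes and the number of training tasks in one time slot grows. When workers must be paid and the penalty in a slot is bounded, punishment takes time away from production. This leaves a basic question: *how low can the cost be over all mechanisms with a given number of states?*

We answer this question for finite environments with a posted reward, charging both for validation and for slots that depart from the intended production. Under Assumptions 1–3 below, the minimum cost with $m$ states and discount factor $\delta$ is
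$$
\Theta\big(m^{-1/\rho}+(1-\delta)^{1/3}\big)\ \text{ with a public state},\qquad
\Theta\big(m^{-1}+(1-\delta)^{1/2}\big)\ \text{ with concealment}.
$$
The integer $\rho$, which we call the *incentive rank*, is defined by a one-slot problem. It is the least number of linearly independent scores with which all workers can be disciplined.

The rank may be far below the number $n$ of workers. With the pass-or-fail checks of [1] it is one. Thus $O(1/\varepsilon)$ states achieve cost $\varepsilon$ for any fixed team of sufficiently patient workers, although separate records for the workers would take order $\varepsilon^{-n}$ joint states. When careless workers can distort each other's grades, the rank can be $n$. Order $\varepsilon^{-n}$ public states are then necessary, while $O(1/\varepsilon)$ concealed states still suffice.

The proofs for public mechanisms are geometric. The utilities promised in the different states span a polytope. Incentives force it to be nearly flat in $\rho$ directions at each efficient vertex, so it must have many vertices. We match this bound with a polytope whose vertices lie on finitely many surfaces of dimension at most $\rho$. The construction also applies to ordinary repeated games.

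Section II reviews earlier work, and Section III gives the model. Section IV proves the lower bounds. Sections V and VI construct matching public and concealed mechanisms. Section VII gives examples and the application to the folk theorem, and Section VIII concludes.

## II. Related Work

Rating protocols for crowdsourcing were studied in [2]. Dellarocas [3] showed that, for a seller facing short-lived buyers, long feedback histories do not remove the loss caused by noise. For service exchange, Xiao and van der Schaar [4] showed that stationary binary ratings are inefficient, and they approach efficiency with history-dependent recommendations. Our bounds describe the range between small automata and unrestricted memory.

Our public construction uses the self-generation method of Abreu, Pearce and Stacchetti [5] and the tangential enforcement of Fudenberg, Levine and Maskin [6]. With free signals and unrestricted memory, Hörner and Takahashi [7] obtained the convergence rate $(1-\delta)^{1/2}$ at strictly individually rational payoffs. Blanchard and Jaillet [8] use balls of promised utilities to obtain rates for allocation without money. Our additions are the low-dimensional surfaces and the matching bound in terms of rank.

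Review phases go back to Radner [9], and the value of withholding signals appears in [10], [11]. Sugaya and Wolitzky [12] proved that, with freely available signals and pairwise identifiability, concealment does not improve the power of $1-\delta$. We find that it does when validation is costly and chosen adaptively. Our reviews are sequential tests in the sense of Wald [13], and the corresponding lower bound adapts the likelihood-ratio variance method of [14].

Counting automaton states follows [15], [16]. Hörner and Olszewski [17] proved folk theorems with bounded recall under imperfect monitoring. Finite-memory inference was studied by Hellman and Cover [18] and by Leighton and Rivest [19]. Our $1/m$ bound uses the tree formula of [19] as in O'Cinneide's perturbation argument [20].

## III. The Model

**Worker Model.** A requester and $n$ workers interact in slots $t=0,1,\dots$. In each slot the requester takes an action $a_0$, such as deciding who receives paid tasks and who receives training. Worker $i$ takes an action $a_i$, such as a solution quality. The set $A$ of action profiles is finite. Worker $i$ receives utility $u_i(a)$ and weights slot $t$ by $(1-\delta)\delta^t$, where $\delta\in[1/2,1)$.

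The *target* $a^*$ represents full-quality production at the posted reward. We write $v=u(a^*)\in\mathbb R^n$. Let $E$ be the set of profiles at which every worker plays a one-slot best response.

**Validation.** After actions are chosen, the requester may validate the slot at price $d>0$. She then observes an outcome $y$ in a finite set $Y$, with probability $p(y|a)>0$. In a validated slot she may adjust each worker's pay by at most $R\ge0$, for example by withholding the reward. Workers learn about validation and about others' actions only through the mechanism. For a function $g$ on $Y$, we write $g[a]=\sum_y p(y|a)g(y)$.

**Mechanism Choice.** The requester commits to a mechanism of the following form.

**Definition 1.** An *$m$-state mechanism* has at most $m$ states and an initial distribution $\mu$. Each state $s$ specifies a pure profile $a(s)$, a validation probability $\alpha(s)$, pay adjustments, and a distribution of the next state for each outcome and for no validation. Each worker is told at least his prescribed action. The mechanism is *public* if the state is announced at the start of every slot. It is *incentive compatible* if obedience is a Nash equilibrium.

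Since $p>0$, a deviation cannot lead to a state that is unreachable under obedience, so we delete such states. Under obedience, let $\pi(s)=(1-\delta)\sum_t\delta^t\Pr(s_t=s)$. The *mechanism cost* is
$$
C=\sum_s\pi(s)\kappa(s),\qquad \kappa(s)=\mathbf 1\{a(s)\ne a^*\}+d\,\alpha(s).
$$
Let $C_{\rm all}(m,\delta)$ be its infimum over incentive compatible $m$-state mechanisms, and $C_{\rm pub}(m,\delta)$ its infimum over the public ones. Asymptotic constants depend on the environment, including $n$, $d$ and $R$, but never on $m$ or $\delta$.

**Incentive Rank.** A *scheme* is a map $x:Y\to\mathbb R^n$, viewed as a matrix with one row per worker. It *enforces $a$ with slack $\omega$* if
$$
u_i(a)+x_i[a]\ \ge\ u_i(b_i,a_{-i})+x_i[b_i,a_{-i}]+\omega\qquad\text{for all $i$ and }b_i\ne a_i .
$$
When no slack is mentioned, it is zero. A *test* for worker $i$ is a function $g$ with $g[a^*]>g[b_i,a^*_{-i}]$ for all $b_i\neq a_i^*$.

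**Definition 2.** For $\omega\in\mathbb R$, let $\rho(\omega)$ be the least rank of a scheme that enforces $a^*$ with slack $\omega$. The *incentive rank* is $\rho=\rho(0)$.

We make the following assumptions.

1. *Detectability.* Every worker has a test.
2. *Regularity.* For some $\gamma>0$, we have $\rho(-\gamma)=\rho(\gamma)=\rho\ge1$.
3. *Rewards and punishments.* The vector $v$ lies in the interior of $\operatorname{conv}\{u(a):a\in E\}$.

Under Assumption 1, $\rho(\cdot)$ is nondecreasing with values in $\{0,\dots,n\}$, so it has at most $n$ jumps. Adding a constant to the utilities of all deviations from $a^*$ shifts its argument. Hence Assumption 2 holds for almost all utilities with $a^*\notin E$. It always holds if every deviation from $a^*$ is strictly profitable. In that case $\rho$ is the least rank of a matrix whose $i$th row is a test for worker $i$.

## IV. Lower Bounds on the Mechanism Cost

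Fix an incentive compatible $m$-state mechanism with cost $C$. Put $K=\max_{y,a}1/p(y|a)$ and $U=2\max_{i,a}|u_i(a)|+R/d$. Let $f_i(s,b_i)$ be worker $i$'s expected one-slot utility, including adjustments, when he plays $b_i$ in state $s$ and the others obey. Let $f_i(s)$ be its value when he obeys too. Then
$$
|f_i(s)-v_i|\le U\kappa(s),\qquad |f_i(s,b_i)-u_i(b_i,a^*_{-i})|\le U\kappa(s).\tag{1}
$$
Since $\rho(-\gamma)\ge1$, some deviation from $a^*$ gains more than $\gamma$. In each proof below we may assume that $C$ is smaller than a fixed positive constant, as the claim is otherwise immediate.

### A. Public Mechanisms

In a public mechanism, a one-slot deviation must be unprofitable in every state. We first show what this requires of the number of states.

**Proposition 1.** *Under Assumptions 1 and 2, a public mechanism has $C=\Omega(m^{-1/\rho})$.*

*Proof.* Let $D(s)=(-\kappa(s),\,f(s)-v)\in\mathbb R^{n+1}$. Writing $s'$ for the next state, define its discounted value by
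$$
W(s)=(1-\delta)D(s)+\delta\,\mathbb E[W(s')\mid s].\tag{2}
$$
Take $\lambda=(1,\xi)$ with $\|\xi\|_1\le1/(2U)$. By (1), every state satisfies
$$
-\tfrac32\kappa(s)\le\lambda\cdot D(s)\le-\tfrac12\kappa(s).
$$
Assign to $\xi$ a state $s$ that maximizes $\lambda\cdot W$. Maximality and (2) give
$$
\lambda\cdot D(s)\ge\lambda\cdot W(s)\ge\mathbb E_\mu[\lambda\cdot W]\ge-\tfrac32C .
$$
Thus $\kappa(s)\le3C$. For small $C$, it follows that $a(s)=a^*$ and $2U\kappa(s)\le\gamma/2$.

Regard $y$ as drawn in every slot and observed only upon validation. Define
$$
Z_s(y)=\frac{\delta}{1-\delta}\big(\mathbb E[W(s')\mid s,y]-W(s)\big),
$$
where the expectation also averages over whether validation occurs. Maximality gives $\lambda\cdot Z_s(y)\le0$ for all $y$. By (2), $\lambda\cdot Z_s[a^*]=\lambda\cdot(W(s)-D(s))\ge-\frac32C$. Therefore
$$
-\tfrac32KC\le\lambda\cdot Z_s(y)\le0\qquad\text{for all }y.\tag{3}
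$$

Let $M_s$ consist of the $n$ worker rows of $Z_s$. Incentive compatibility and (1) show that $M_s$ enforces $a^*$ with slack $-\gamma/2$. Its $\rho$th largest singular value exceeds $\gamma/4$. Otherwise some matrix of rank below $\rho$ would differ from $M_s$ by at most $\gamma/4$ in each entry. That matrix would enforce $a^*$ with slack $-\gamma$, contrary to Assumption 2.

If $\xi$ and $\xi'$ are assigned the same state $s$, then (3) gives $\|(\xi-\xi')^{T}M_s\|_2\le\frac32KC\sqrt{|Y|}$. The projection of $\xi-\xi'$ onto the first $\rho$ left singular vectors of $M_s$ therefore has length at most $6KC\sqrt{|Y|}/\gamma$. Hence the vectors assigned to one state lie in a set of volume $O(C^\rho)$. At most $m$ such sets cover a fixed $\ell_1$ ball, so $mC^\rho=\Omega(1)$. ∎

The second bound holds however many states are used. Rare validation forces large jumps in promised utility, and these jumps lead to costly rewards and punishments.

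**Proposition 2.** *Under Assumptions 1 and 2, a public mechanism has $C=\Omega((1-\delta)^{1/3})$.*

*Proof.* By Proposition 1, $C>0$. Fix a worker $i$ and a deviation $b_i$ that gains more than $\gamma$. Put $z(s)=W_i(s)$, $\bar z(s)=\mathbb E[z(s')\mid s]$ and $B=8UC$. Define
$$
\varphi(z)=z^2/(4B)\ \text{ for }|z|\le2B,\qquad \varphi(z)=|z|-B\ \text{ otherwise}.
$$
This function is nonnegative, convex and 1-Lipschitz, with $\varphi(0)=0$. We bound the Jensen gap $J(s)=\mathbb E[\varphi(z(s'))\mid s]-\varphi(\bar z(s))\ge0$ in two ways.

By (1) and (2),
$$
\delta\varphi(\bar z(s))\ge\varphi(\delta\bar z(s))\ge\varphi(z(s))-(1-\delta)U\kappa(s).
$$
If $P$ is the transition matrix under obedience, then $\pi=(1-\delta)\mu+\delta\pi P$. Hence $\sum_s\pi(s)\big(\delta\,\mathbb E[\varphi(z(s'))\mid s]-\varphi(z(s))\big)\le0$. Combining these inequalities gives
$$
\delta\sum_s\pi(s)J(s)\le(1-\delta)UC.\tag{4}
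$$

For the reverse bound, let $C(s)$ be the cost starting from $s$. We have $\mathbb E\,C(s_t)\le\delta^{-t}C$, and the slots with $\delta^t\ge1/2$ have total weight at least $1/2$. Markov's inequality gives $\pi\{C(s)\le4C\}\ge1/4$ and $\pi\{\kappa(s)>8C\}\le1/8$. Thus
$$
G=\{s:\ C(s)\le4C,\ \kappa(s)\le8C\}
$$
satisfies $\pi(G)\ge1/8$.

Take $s\in G$. Then $|\bar z(s)|\le UC(s)/\delta\le B$ and $\alpha(s)\le8C/d$. For small $C$, we also have $a(s)=a^*$, and $b_i$ gains at least $\gamma/2$ in the current slot. Incentive compatibility requires $\alpha(s)>0$ and
$$
\delta\alpha(s)\sum_y\big(p(y|a^*)-p(y|b_i,a^*_{-i})\big)\Delta_y\ge(1-\delta)\gamma/2,
$$
where $\Delta_y=\mathbb E[z(s')\mid s,\text{ validation with outcome }y]-\bar z(s)$. Some $y$ therefore has $|\Delta_y|\ge(1-\delta)\gamma/(4\alpha(s))$.

For $|z|\le B$, the convex function $\Delta\mapsto\varphi(z+\Delta)-\varphi(z)-\varphi'(z)\Delta$ equals $\Delta^2/(4B)$ on $[-B,B]$. It is thus everywhere at least $\min\{\Delta^2/(4B),|\Delta|/4\}$. Validation with outcome $y$ has probability at least $\alpha(s)/K$. Jensen's inequality on this event gives
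$$
J(s)\ge\frac1K\min\Big\{\frac{(1-\delta)^2\gamma^2}{64\,\alpha(s)B},\ \frac{(1-\delta)\gamma}{16}\Big\}.
$$
Since $\alpha(s)B=O(C^2)$ on $G$, substitution into (4) yields $C=\Omega(\min\{(1-\delta)/C^2,\,1\})$. ∎

### B. Arbitrary Mechanisms

When the state is concealed, a worker cannot tailor deviations to it. He can still shirk at random.

**Proposition 3.** *Under Assumptions 1 and 2, every mechanism has $C=\Omega(m^{-1}+(1-\delta)^{1/2})$.*

*Proof.* Take $i$ and $b_i$ as above. Let worker $i$ play $b_i$ with probability $\theta$, independently in each slot, and obey otherwise. The transition matrix becomes $P^\theta=(1-\theta)P+\theta P'$, where
$$
0\le P'\le KP,\qquad \sum_{s'}|P'(s,s')-P(s,s')|\le2\alpha(s).\tag{5}
$$
Let $\pi^\theta=(1-\delta)\mu(I-\delta P^\theta)^{-1}$, and let $\dot\pi$ be its derivative at $\theta=0$. The worker's utility minus $v_i$ is
$$
\sum_s\pi^\theta(s)\big(f_i(s)-v_i+\theta(f_i(s,b_i)-f_i(s))\big).
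$$
Its derivative at zero is nonpositive, so (1) gives
$$
\gamma-2UC\le U\sum_s|\dot\pi(s)|\kappa(s).\tag{6}
$$

The vector $\pi^\theta$ is stationary for the irreducible chain $\delta P^\theta+(1-\delta)\mathbf 1\mu$. The Markov chain tree theorem [19] states that the stationary probability of $s$ is proportional to the sum, over spanning trees directed toward $s$, of the products of their transition probabilities. Each product has at most $m-1$ factors. By (5), each nonzero factor has logarithmic derivative in $[-1,K-1]$ at zero. Hence $|\dot\pi(s)|\le K(m-1)\pi(s)$, and (6) gives $C=\Omega(1/m)$.

Differentiating path probabilities instead gives $\dot\pi(s)=(1-\delta)\sum_t\delta^t\,\mathbb E[\mathbf 1\{s_t=s\}\Lambda_t]$, where
$$
\Lambda_t=\sum_{j<t}\Big(\frac{P'(s_j,s_{j+1})}{P(s_j,s_{j+1})}-1\Big).
$$
This is a martingale. By (5), its increment from state $s$ has conditional variance at most $2K\alpha(s)$. Consequently,
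$$
(1-\delta)\sum_t\delta^t\,\mathbb E\Lambda_t^2\le\frac{2KC}{d(1-\delta)}.
$$
Since $\kappa^2\le(1+d)\kappa$, the Cauchy–Schwarz inequality bounds the right side of (6) by $O(C/\sqrt{1-\delta})$. Thus $C=\Omega(\sqrt{1-\delta})$. ∎

## V. Reducing Mechanism Cost by Low-Dimensional Ratings

We now construct public mechanisms that match Propositions 1 and 2. They use no pay adjustments.

We allow utility vectors and schemes to take values in $\mathbb R^N$, where $N\ge n$. Coordinates that belong to no worker carry no incentive constraints. A scheme is *centered at $a$* if $x[a]=0$. Centering preserves enforcement and keeps the values of a scheme within their original linear span.

### A. The Construction

Let $v$ be the mean utility vector of a lottery $\sigma^*$ on $A$, and fix $w\in\mathbb R^N$ and $\varepsilon,\theta>0$. A *rating* is a point $h\in\mathbb R^N$ that stands for the promise $v+\varepsilon w+\theta h$.

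We say that a convex set $Q\ni h$ *sustains $h$ with step $t$* if there is a lottery $\sigma$, with a centered enforcing scheme $x^a$ for each $a$ in its support, such that
$$
h+t\big(v+\varepsilon w+\theta h-u(\sigma)+x^a(y)\big)\in Q\qquad\text{for all such $a$ and all }y.\tag{7}
$$
By convexity, (7) then holds for every smaller step. The next lemma is a finite form of self-generation [5].

**Lemma 1.** *Let $H$ be finite, and let $\operatorname{conv}H$ sustain every $h\in H$ with step $t$. Suppose $\alpha=(1-\delta)/(\delta\theta t)\le1$. Then a public mechanism with at most $|A||H|$ states and validation probability $\alpha$ delivers $v+\varepsilon w+\theta h$ from rating $h$. Obedience is optimal after every history.*

*Proof.* At rating $h$, draw $a$ from its lottery and announce the state $(h,a)$. Without validation, keep the rating. After outcome $y$, move to a random element of $H$ whose mean is the point in (7).

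Under obedience, the next rating $h'$ satisfies
$$
\delta\theta\,\mathbb E[h'-h]=(1-\delta)\big(v+\varepsilon w+\theta h-u(\sigma)\big).
$$
The promises therefore solve the value recursion, whose solution is unique. A deviation to $b_i$ changes worker $i$'s discounted continuation utility by $(1-\delta)(x_i^a[b_i,a_{-i}]-x_i^a[a])$. Enforcement and the one-shot deviation principle complete the proof. ∎

It remains to find a small set of ratings. We cover a sphere with patches that curve more sharply than the sphere itself. The edges of each patch then lie inside the convex hull of the patch centers and need no ratings of their own.

**Proposition 4.** *Let $k\ge1$. Suppose that each unit vector $\lambda\in\mathbb R^N$ satisfies one of the following conditions.*

- *(a) Some profile $a$ has a centered enforcing scheme $x$ with $\lambda\cdot(v-u(a)+x(y))<0$ for all $y$.*
- *(b) We have $\lambda\cdot w<0$, and there is a subspace $L\subseteq\lambda^\perp$ with $1\le\dim L\le k$ such that each profile in the support of $\sigma^*$ is enforced with positive slack by a scheme with values in $L$.*

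*Then there is $c_0>0$ with the following property. If $\varepsilon\le c_0$ and $1-\delta\le c_0\varepsilon^2$, some public mechanism with $O(\varepsilon^{-k})$ states makes obedience optimal after every history. It validates with probability $O((1-\delta)/\varepsilon^2)$, and all its promises are within $O(\varepsilon)$ of $v$.*

*Proof.* Put $\theta=\beta\varepsilon$ and $t=\beta^2\varepsilon$, where $\beta>0$ is a constant chosen below. Let $\mathcal B(r)$ be the closed Euclidean ball of radius $r$ about zero.

We first prove a local claim. For each unit $\lambda$, there are $r_\lambda<1$, $\beta_\lambda>0$ and a neighborhood of $\lambda$ with the following property. For every $o$ in the neighborhood and all $\beta,\varepsilon\le\beta_\lambda$, there is a set $H_o\subseteq\mathcal B(2)$ of $O(\theta^{-k})$ points, including $o$, such that
$$
Q_o=\operatorname{conv}\big(H_o\cup\mathcal B(r_\lambda)\big)
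$$
sustains every point of $H_o$ with step $t$.

*Case (a).* Take $H_o=\{o\}$. Choose $t_0>0$ and $r_\lambda<1$ such that $|\lambda+t_0(v-u(a)+x(y))|<r_\lambda$ for all $y$. By continuity, (7) holds at $o$ with step $t_0$ when $|o-\lambda|$, $\beta$ and $\varepsilon$ are small. It then holds with step $t\le t_0$.

*Case (b).* Center the given schemes $x^a$. Fix an orthonormal basis $(e_j)$ of $L$, and let $X>0$ bound the $\ell_1$ norms of all $x^a(y)$ in this basis. For $z,z'\in L$, define
$$
\Gamma(z)=o+z-|z|^2\lambda,\qquad T_z z'=z'-2\langle z,z'\rangle\lambda .
$$
Choose $t_0>0$ with $|\lambda+t_0w|<1$. Next choose $\ell\in(0,1/4]$ so small that, whenever $|z|\le\ell$, each centered scheme $T_zx^a$ enforces $a$ and
$$
\big|\lambda+z-|z|^2\lambda+t_0w\big|<1 .
$$
The first requirement can be met because the slack is positive. For $\ell\le|z|\le2\ell$, we have
$$
\big|\lambda+z-|z|^2\lambda\big|^2=1-|z|^2+|z|^4<1 .
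$$
By compactness, some $r_\lambda<1$ strictly exceeds the norms in both displays.

With $\theta\le\ell$, let $H_o$ consist of the points $\Gamma(z)$ for which $|z|\le\ell$ and all coordinates of $z$ are multiples of $\theta$. Consider $h=\Gamma(z)\in H_o$. Its lattice neighbors are
$$
\Gamma(z\pm\theta e_j)=h\pm\theta T_ze_j-\theta^2\lambda .
$$
When $o$ is close to $\lambda$, each neighbor lies in $H_o$ or in $\mathcal B(r_\lambda)$. Taking convex combinations gives
$$
h+\frac{\theta}{X}\big(T_zx^a(y)-X\theta\lambda\big)\in Q_o.\tag{8}
$$
When $|o-\lambda|$ and $\beta$ are small, we also have
$$
h+\frac{t_0}{\varepsilon}\big(\varepsilon w+\theta h+X\theta\lambda\big)=h+t_0\big(w+\beta(h+X\lambda)\big)\in\mathcal B(r_\lambda).\tag{9}
$$
For small $\beta$ and $\varepsilon$, $t\le\frac12\min\{\theta/X,\ t_0/\varepsilon\}$. A convex combination of $h$, (8) and (9) then gives
$$
h+t\big(\varepsilon w+\theta h+T_zx^a(y)\big)\in Q_o .
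$$
This is (7) with the lottery $\sigma^*$, so the local claim holds.

Now choose finitely many of these neighborhoods that cover the unit sphere. Let $r<1$ be the largest of their values $r_\lambda$, and let $\beta$ be the smallest of their values $\beta_\lambda$. Choose a finite set of unit vectors $o$ whose convex hull contains $\mathcal B(r)$. None of these choices depends on $\varepsilon$.

For each chosen $o$, take $H_o$ from a neighborhood containing it, and let $H$ be the union of these sets. Then $|H|=O(\varepsilon^{-k})$, and $\operatorname{conv}H$ contains every $Q_o$. Lemma 1 applies with $\alpha=(1-\delta)/(\delta\beta^3\varepsilon^2)$, which is at most one if $c_0$ is small. ∎

### B. Mechanism Cost

**Theorem 1.** *Under Assumptions 1–3, uniformly in $m\ge1$ and $\delta\in[1/2,1)$,*
$$
C_{\rm pub}(m,\delta)=\Theta\big(m^{-1/\rho}+(1-\delta)^{1/3}\big).
$$

*Proof.* Propositions 1 and 2 give the lower bound. For the upper bound, add the bookkeeping coordinate $u_0(a)=-\mathbf 1\{a\ne a^*\}$. Let $\sigma^*$ select $a^*$, and put $w=(-1,0,\dots,0)$. We verify the hypothesis of Proposition 4 with $k=\rho$.

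If $\lambda_0>0$, take a scheme of rank $\rho$ that enforces $a^*$ with slack $\gamma$. Add the row $x_0=-\sum_{i\ge1}\lambda_ix_i/\lambda_0$. The rank is unchanged and the values lie in $\lambda^\perp$, so (b) holds.

If $\lambda_0\le0$, Assumption 3 provides $a\in E$ with $\sum_{i\ge1}\lambda_i(u_i(a)-v_i)\ge0$. The inequality can be made strict unless $\lambda_0=-1$. Since $a^*\notin E$, we have $u_0(a)=-1$. Thus $\lambda\cdot(u(a)-v)>0$, and (a) holds with $x=0$.

The bookkeeping coordinate shows that the resulting mechanism spends a share $O(\varepsilon)$ of time away from $a^*$. Its cost is therefore $O(\varepsilon+(1-\delta)/\varepsilon^2)$. Take $\varepsilon=M(m^{-1/\rho}+(1-\delta)^{1/3})$ for a large constant $M$. If $\varepsilon\le c_0$, then $1-\delta\le c_0\varepsilon^2$, the mechanism has at most $m$ states, and its cost is $O(\varepsilon)$. Otherwise, repeating a profile in $E$ costs $1=O(\varepsilon)$. ∎

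All promises in the construction stay close to $v$. If the posted reward leaves workers strictly above their outside option, then for small $\varepsilon$ no worker wishes to quit after any history.

## VI. Reducing Mechanism Cost by Concealed Reviews

A public mechanism must motivate all workers in each production state. A concealed mechanism can review one worker at a time, provided that each worker always considers his own review likely enough.

**Theorem 2.** *Under Assumptions 1–3, uniformly in $m\ge1$ and $\delta\in[1/2,1)$,*
$$
C_{\rm all}(m,\delta)=\Theta\big(m^{-1}+(1-\delta)^{1/2}\big).
$$

*Proof.* Proposition 3 gives the lower bound. We construct a matching mechanism without pay adjustments.

*Parameters.* Affine transformations of the tests give functions $\phi_i:Y\to[0,1]$ and a constant $\eta>0$ with
$$
\phi_i[a^*]=\tfrac12,\qquad \phi_i[b_i,a^*_{-i}]\ge\tfrac12+\eta\quad\text{for }b_i\ne a^*_i .
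$$
By Assumption 3, for some $\chi>0$ there are lotteries $\sigma_0,\dots,\sigma_n$ on $E$ with $u(\sigma_0)=v+\chi\mathbf 1$ and $u(\sigma_i)=v-\chi e_i$. Here $e_i$ is the $i$th coordinate vector. Set
$$
k=\big\lfloor c_1\min\{m,(1-\delta)^{-1/2}\}\big\rfloor,\qquad \zeta=\frac1{4k^2},\qquad \beta=\frac{32U(1-\delta)}{\chi\eta},
$$
where $c_1$ is a small constant. If $k<2$, repeating a profile in $E$ meets the claimed bound. Otherwise, a sufficiently small $c_1$ ensures that $1-\delta\le\zeta$ and $(2n+1)\beta\le\zeta$.

Let $T$ be the time at which a simple symmetric random walk first reaches $0$ or $k$. Put $\bar\delta=\delta(1-\zeta)$, and for a walk started at $j$ define $h(j)=\mathbb E_j[\bar\delta^{\,T}\mathbf 1\{\text{it ends at }k\}]$. Then $h(0)=0$, $h(k)=1$, and
$$
h(j)=\tfrac12\bar\delta\,\big(h(j-1)+h(j+1)\big)\qquad(0<j<k).
$$
In particular, $h$ is convex. From $j=1$, the walk ends at $k$ with probability $1/k$, and $\mathbb E T=k-1$. Since $\bar\delta\ge1-2\zeta$, we have $h(1)\ge1/k-2\zeta(k-1)$. It follows that
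$$
\frac1{2k}\le h(1)\le\frac1k,\qquad h(j+1)-h(j-1)\ge\frac1k.\tag{10}
$$

*The mechanism.* There is a rest state, a review state $(i,j)$ for each worker $i$ and each $0<j<k$, and final phases $0,\dots,n$.

- At rest, prescribe $a^*$ and do not validate. Move to each $(i,1)$ with probability $\beta$, and to final phase $0$ with probability $\beta h(1)$. Otherwise stay.
- In $(i,j)$, prescribe $a^*$ and validate. With probability $\zeta$, return to rest. Otherwise move to $(i,j+1)$ with probability $\phi_i(y)$, and to $(i,j-1)$ with the remaining probability. Here $(i,0)$ means rest and $(i,k)$ means final phase $i$.
- Final phase $i$ lasts forever. In each slot, draw a profile from $\sigma_i$ and announce it, with no validation.

Before a final phase, workers are told only their prescribed actions. Initially each $(i,j)$ has probability $\psi(j)=\frac\beta2(1-j/k)^2$, and the remaining probability is at rest. There are at most $nk+(n+1)|A|$ states, which is at most $m$ for small $c_1$.

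Substitution into the value recursion gives worker $i$'s value $V$ under obedience. It equals $v_i-\chi h(j)$ in state $(i,j)$. It equals $v_i$ at rest and during every other worker's review.

*Beliefs.* Before a final phase, a pure strategy of worker $i$ is a fixed sequence of actions. Fix any such sequence. Let $\nu_t$ be the distribution of the state in slot $t$, conditional on no final phase having begun. We claim that
$$
\nu_t(\text{rest})\ge\tfrac12,\qquad \nu_t(i,j)\ge\psi(j)\quad(0<j<k).\tag{11}
$$
Both statements hold initially. Suppose they hold at $t$, and write $\nu=\nu_t(\text{rest})$. After one transition, the total review mass is at most $(1-\zeta+n\beta)\nu$, while the rest mass is at least $(1-(n+1)\beta)\nu$. The latter is at least the former, which proves the first statement.

In worker $i$'s own review, an upward move is at least as likely as a downward move, whatever he does. The function $\psi$ is decreasing, $\psi(k)=0$, and the inflow from rest is at least $\beta/2=\psi(0)$. Conditioning only increases the surviving masses. Hence
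$$
\nu_{t+1}(i,j)\ge(1-\zeta)\frac{\psi(j-1)+\psi(j+1)}2\ge\psi(j)+\frac{\beta}{2k^2}-\frac{\zeta\beta}2\ge\psi(j).
$$
This proves (11). In particular, his own review always has conditional probability at least $\sum_{j=1}^{k-1}\psi(j)\ge\beta k/16$.

*Incentives.* The gain of any strategy over obedience telescopes to
$$
\sum_t\delta^t\,\mathbb E\big[(1-\delta)u_i(a_t)+\delta V(s_{t+1})-V(s_t)\big].
$$
Obedient slots contribute zero. Deviations in a final phase contribute at most zero, since the prescribed profiles lie in $E$. By (10) and (11), a deviation before a final phase contributes, conditionally, at most
$$
(1-\delta)U-\frac{\beta k}{16}\cdot\frac{\bar\delta\,\eta\chi}{k}\le0,
$$
because $\bar\delta\ge1/2$. The mechanism is therefore incentive compatible.

*Cost.* Under obedience, reviews start with probability at most $n\beta$ per slot. Each lasts at most $k$ slots on average and leads to a final phase with probability at most $1/k$. Final phase $0$ starts with probability at most $\beta/k$ per slot. The initial state is a review with probability at most $n\beta k$. Hence
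$$
C\le\frac{(n+1)\beta}{k(1-\delta)}+dn\beta k+(1+d)n\beta k=O\big(1/k+(1-\delta)k\big)=O(1/k).\qquad∎
$$

Concealment thus removes the dependence of the exponent on the rank. It also improves the dependence on patience, even for a single worker.

## VII. Examples and an Application

### A. Individual Checks

Consider a finite version of the setting in [1]. Each worker chooses a quality $q_i$ from a finite subset of $[0,1]$ that contains $1$ and has minimum $\underline q<1$. His cost $c(q_i)\ge0$ is strictly increasing. The requester gives him either a task with reward $r>c(1)$ or an unpaid training task. Validation passes each solution independently with probability $(1-2\epsilon)q_i+\epsilon$, where $0<\epsilon<1/2$. At the target, everyone is paid and chooses quality one.

Every deviation from the target is profitable, and the total number of passes is a test for every worker. Hence $\rho=1$. The profiles with lowest quality span the box $[-c(\underline q),\,r-c(\underline q)]^n$, which contains $v$ in its interior. All three assumptions hold, so the optimal public cost is $\Theta(1/m+(1-\delta)^{1/3})$ for every fixed $n$.

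### B. Checks That Colleagues Can Distort

Keep these utilities, with $n\ge2$ and two qualities, careful and careless. A careless worker $i$ also chooses a colleague $j$ and grades him either harshly or leniently. This lowers his own pass probability by $\eta=1/(4n^2)$ and changes that of $j$ by $\pm n\eta$. The effects add to a baseline of $1/2$. Validation reports the identity and result of one uniformly chosen worker.

For a function $g$, put $G_j=g(j,\text{pass})-g(j,\text{fail})$. Then $g$ is a test for worker $i$ exactly when $G_i>n|G_j|$ for all $j\ne i$. Any choice of one test per worker thus maps linearly to a strictly diagonally dominant matrix, so $\rho=n$. For sufficiently patient workers, cost $\varepsilon$ takes $\Theta(\varepsilon^{-n})$ public states but only $\Theta(1/\varepsilon)$ concealed states.

### C. The Folk Theorem

Finally, let the requester have a single action, and set $R=d=0$. This is an ordinary repeated game with imperfect public monitoring. Incentive compatible public mechanisms are now automata that implement perfect public equilibria, using pure actions and public randomization. Inequality (1) holds with $U=2\max_{i,a}|u_i(a)|$, so Propositions 1 and 4 remain valid.

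The game has *pairwise full rank* [6] at $a$ if, for all $i\ne j$, the distribution $p(\cdot|a)$ and the distributions produced by the unilateral deviations of $i$ and $j$ are linearly independent. Let $\underline v_i$ be player $i$'s pure-action minmax value.

**Theorem 3.** *Let $n\ge2$. Suppose that pairwise full rank holds at every pure profile and that $F=\operatorname{conv}u(A)$ has nonempty interior. Let $v\in F$ satisfy $\underline v_i<v_i<\max_a u_i(a)$ for all $i$.*

1. *There is $c_0>0$ such that, if $\varepsilon\le c_0$ and $1-\delta\le c_0\varepsilon^2$, some equilibrium automaton with $O(\varepsilon^{-\lceil n/2\rceil})$ states has payoff within $\varepsilon$ of $v$.*
2. *For every $n\ge2$, there are such a game and such a $v$ for which every public equilibrium automaton with pure prescriptions and payoff within $\varepsilon$ of $v$ has $\Omega(\varepsilon^{-\lceil n/2\rceil})$ states, uniformly in $\delta$.*

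*Proof of 1.* Choose a lottery $\sigma^*$ with mean $v$, and choose $w$ with $v+w$ in the interior of $F$. We verify the hypothesis of Proposition 4.

If $\lambda=\pm e_i$, use a profile that maximizes $u_i$ or minmaxes $i$, respectively, with $i$ playing a best response. Set $x_i=0$, and enforce the other players' actions by full rank. Condition (a) holds.

Otherwise, pick $i\ne j$ with $\lambda_i\lambda_j\ne0$. Divide the remaining players into $\lceil n/2\rceil-1$ groups $G$ of size at most two. Let $L\subseteq\lambda^\perp$ be spanned by
$$
\xi^0=\frac{e_i}{\lambda_i}-\frac{e_j}{\lambda_j},\qquad \xi^G=\sum_{l\in G}\Big(e_l-\frac{\lambda_l}{\lambda_i}e_i\Big).
$$
At any profile, pairwise full rank provides a function $g^G$ whose mean falls by $U+1$ under every deviation by a member of $G$. It also provides $g^0$, whose mean falls by $M\lambda_i$ under deviations of $i$ and by $-M\lambda_j$ under deviations of $j$. For large $M$, the scheme $g^0\xi^0+\sum_G g^G\xi^G$ enforces the profile with positive slack.

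If some profile has $\lambda\cdot u(a)>\lambda\cdot v$, centering this scheme gives (a). If none does, then $\lambda\cdot w<0$ and (b) holds. Proposition 4, with $\varepsilon$ rescaled, proves the claim.

*Proof of 2.* Put $k=\lceil n/2\rceil-1$, and fix an integer $\ell>\max\{nk,1\}$. Each player has one working action, numbered $0$, and $\ell$ shirking actions. His utility is twice the number of other players who work, minus one if he works himself.

Let $a^*$ be the profile at which all work, and let $v=u(a^*)$. The set $F$ has nonempty interior, and $\underline v_i=0<v_i=2n-3<2n-2=\max_a u_i(a)$. Every deviation from $a^*$ is profitable. Total utility is uniquely maximized at $a^*$, so a payoff within $\varepsilon$ of $v$ implies $C=O(\varepsilon)$. By Proposition 1, it suffices to construct signals with pairwise full rank and $\rho>k$.

Take $|Y|=2\ell+1$, and identify the functions on $Y$ that sum to zero with $\mathbb R^{2\ell}$. Independently for each $i$, draw uniformly an $\ell$-dimensional subspace $N_i$ and a unit vector $z_i\perp N_i$. Put $V_i=N_i+\mathbb Rz_i$.

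The $(\ell+1)$-dimensional subspaces that meet a fixed $k$-dimensional subspace nontrivially have codimension at least $\ell-k$. The $k$-dimensional subspaces form a manifold of dimension $k(2\ell-k)$, and our choice of $\ell$ gives $k(2\ell-k)<n(\ell-k)$. Almost surely, therefore, no $k$-dimensional subspace meets every $V_i$ nontrivially. Also, $N_i+N_j=\mathbb R^{2\ell}$ for all $i\ne j$ almost surely.

Fix such a draw. By compactness, there is $\eta>0$ such that no $k$-dimensional subspace contains, for every $i$, a unit vector within distance $\eta$ of $V_i$.

Choose a basis of $N_i^\perp$ whose positive cone lies within angle $\eta$ of $z_i$. Let $g_{i,1},\dots,g_{i,\ell}\in N_i^\perp$ be its dual basis, and put $g_{i,0}=0$. Scale these vectors down so that
$$
p(y|a)=\frac1{|Y|}-\sum_i g_{i,a_i}(y)
$$
is positive. At every profile, the $\ell$ changes in distribution available to player $i$ form a basis of $N_i^\perp$. Since $N_i^\perp\cap N_j^\perp=\{0\}$, pairwise full rank holds.

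Subtract from a test for player $i$ its mean, and normalize it to unit length. It has positive inner product with $g_{i,1},\dots,g_{i,\ell}$. Its projection onto $N_i^\perp$ thus lies in the chosen cone, so the test is within distance $\eta$ of $V_i$. Tests for all the players therefore cannot lie in a $k$-dimensional subspace. Subtracting means does not increase rank, so $\rho\ge k+1=\lceil n/2\rceil$. ∎

## VIII. Conclusions

We have determined, under Assumptions 1–3, the order of the minimum cost of sustaining full-quality work at a posted reward with finitely many states. For public mechanisms, the exponent of memory is the reciprocal of the incentive rank, and costly validation adds a cube-root term in $1-\delta$. Concealed reviews achieve exponent one and a square-root term. The same geometry gives the worst-case number of states in the pure-action folk theorem under pairwise full rank.

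The results concern a fixed environment, and the constants may grow quickly with the team size. As in [1], we make obedience an equilibrium without ruling out other equilibria or collusion. Sharp constants and mechanisms for growing teams remain open.
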